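\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vv}{\mathbf{v}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{\bf Short Proofs of the Efficiency Bounds for Modified Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a modified Schelling game, $n$ agents of $k$ types jump between the nodes of a connected graph, and an agent with $f$ friends among $d$ neighbors has utility $f/(d+1)$. Kanellopoulos, Kyropoulou and Voudouris proved that, with $k\geq 2$ types and at least two agents of each type, the price of anarchy is $\frac{2n(n-k)}{n+2}$ in general and $2k$ when the types have equal sizes. We derive both upper bounds from one inequality about individual agents, with no case analysis. We also give short, self-contained proofs of their price of anarchy bounds for one type, for lines and for trees, and of their price of stability bounds. One of these needs a correction: on lines with two types of equal size at least two, the price of anarchy is $20/9$ rather than $2$.
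\end{abstract}

\section{Introduction}\label{sec:intro}
Thomas Schelling \citeyearpar{schelling1969,schelling1971} observed that a mild preference for similar neighbors can be enough to segregate a population. In his model, agents of two types live on a line or a grid and move whenever too few of their neighbors resemble them. In the strategic versions known as {\em Schelling games} \citep{chauhan,elkind}, the agents live on a graph and choose their locations so as to maximize a utility function. One then asks how much welfare is lost at the worst equilibrium (the price of anarchy) and at the best one (the price of stability).

\citet{kkv} proposed {\em modified} Schelling games, in which an agent counts herself in the size of her neighborhood, and hence prefers a large group of friends to a small one. Their main result determines the price of anarchy of these games, first on arbitrary graphs and then under restrictions on the types and the graph. Their proofs distinguish many cases, according to the sizes of the types and the surroundings of the empty nodes. The purpose of this paper is to show that most of these distinctions can be avoided.

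\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccccc}
\toprule
 & \multicolumn{4}{c}{Price of anarchy} & Price of stability \\
 & arbitrary & balanced & line & tree & \\
\midrule
$k=1$ & $2-\frac2n$ & -- & $\frac43-\frac{2}{3n}$ & $\frac43-\frac{2}{3n}$ & between $\frac{15}{14}$ and $\frac32$\\
$k=2$ & $\frac{2n(n-2)}{n+2}$ & $4$ & $\frac{20}{9}$ & $\frac{28}{9}$ & at least $\frac43$\\
$k\geq3$ & $\frac{2n(n-k)}{n+2}$ & $2k$ & $k+\frac12$ & $\max\{\frac{14k}{9},\frac{2k^2}{k+1}\}$ & --\\
\bottomrule
\end{tabular}
\caption{The bounds proved in this paper. Every type has at least two agents, and the columns for lines and trees concern balanced games. Entries that do not involve $n$ are suprema over $n$. For $k=1$, the price of anarchy entries are upper bounds for all $n$ and are attained for even $n$. All values except $20/9$ are due to \citet{kkv}.}
\label{tab:results}
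\end{table}

\subsection*{Our setting and contribution}
We work in the model of \citet{kkv}, with at least two agents of each type, and prove all the bounds in their table of results, one of them in corrected form; see Table~\ref{tab:results}. None of their lemmas is used. The simplifications are as follows.

\begin{itemize}
\item {\em Arbitrary graphs} (Theorem~\ref{thm:general}, the central result). The original proof estimates the total utility of each type, treats the types with two agents separately, and splits into cases again when adding up. We instead give each type a {\em share}, so that the shares sum to $1/2$ and all agents of a type, with at most one exception, earn its share (Lemma~\ref{lem:share}). The general and the balanced upper bounds then take a few lines together.

\item {\em Lines and trees} (Theorems~\ref{thm:line} and~\ref{thm:tree}). For lines, the original analysis has three cases for $k=2$ and five more for $k\geq3$. We use one count of the agents with positive utility, valid for all $k\geq2$. For trees, the inequality $(f-1)(f-2)\geq0$ replaces the step-by-step transformation of an optimal assignment into paths.

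\item {\em Price of stability for one type} (Theorem~\ref{thm:pos-upper}). The original proof examines the structure of an optimal assignment and then follows a best-response dynamics recursively. We choose a maximizer of a truncated degree sum and inspect a single jump.
\end{itemize}

The corrected entry is the one for two types on a line. A game on seven nodes shows that the stated value $2$ is too small, and we prove that the exact value is $20/9$.

\subsection*{Related work}
The closest work is that of \citet{kkv}, and we know of no other proofs of their bounds. Our comments and theorem numbers refer to the arXiv version of May 2020; we have not compared it with the journal text. Apart from the seven-node example, our lower bounds use their constructions, in one case with a component removed. The ideas of using neighbor counts as a potential and of letting an agent of minimum utility move first also come from their paper (Theorems~1 and~4 there).

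Testing an equilibrium against a single empty node, as in inequality~\eqref{eq:jump} below, goes back to \citet[Lemmas~5.3 and~5.4]{elkind}. They summed the resulting inequalities to bound the price of anarchy of unmodified Schelling games, and Kanellopoulos {\em et al.}\ start in the same way. Later papers consider other utility functions. For instance, \citet{friedrich} study jump games with single-peaked utilities, and \citet{deligkas} study utilities that depend only on the number of neighbors. The latter show that jump-stable assignments exist when all utilities are increasing, which covers the one-type games considered here.

\section{Preliminaries}\label{sec:prelim}
A {\em modified $k$-Schelling game} has $n$ agents, $n_\ell$ of whom are of type $\ell\in[k]$. Throughout the paper, $n_\ell\geq2$ for every $\ell$. The game is {\em balanced} if all types have the same size, which we then denote by $m=n/k$. Two distinct agents are {\em friends} if their types agree, and {\em enemies} otherwise. The {\em topology} is a finite, simple, connected graph with more than $n$ nodes, and an {\em assignment} $\vv$ places the agents on distinct nodes.

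The {\em neighbors} of a node, or of the agent on it, are the agents on the adjacent nodes. If agent $i$ has $d_i$ neighbors, of whom $f_i$ are her friends, her utility is
\[
u_i=\frac{f_i}{1+d_i}.
\]
The {\em social welfare} is $\SW(\vv)=\sum_i u_i$, and $\opt$ is its maximum over all assignments. An assignment is an {\em equilibrium} if no agent can strictly increase her utility by jumping to an empty node. The {\em price of anarchy} of a game is the largest value of $\opt/\SW(\vv)$ over its equilibria $\vv$, and the {\em price of stability} is the smallest. For a class of games, we take the supremum over the games that have an equilibrium.

Call an agent {\em positive} if her utility is positive, in which case it is at least $1/n$. Call her {\em exposed} if she is adjacent to an empty node. By connectivity, some agent is always exposed. If an empty node $v$ has $x\geq1$ neighbors, $x_\ell$ of them of type $\ell$, then at equilibrium every agent $i$ of type $\ell$ satisfies
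\begin{equation}\label{eq:jump}
u_i\geq
\begin{cases}
x_\ell/(x+1) & \text{if $i$ is not adjacent to $v$,}\\
(x_\ell-1)/x & \text{if $i$ is adjacent to $v$,}
\end{cases}
\end{equation}
since this is what she would get at $v$. In particular,
\begin{equation}\label{eq:exposed}
\text{at equilibrium, every friend of an exposed agent is positive.}
\end{equation}

The following lemma contains all the upper bounds on the optimum that we need.

\begin{lemma}\label{lem:opt}
Every game has $\opt\leq n-k$. On a tree, $\opt\leq\frac{2n-k}{3}$. On a line with $n+1$ nodes, $\opt\leq\frac{2(n-k)+2}{3}$.
\end{lemma}

\begin{proof}
An agent of type $\ell$ has $u_i\leq\frac{f_i}{f_i+1}\leq1-\frac{1}{n_\ell}$, which gives the first bound. On a tree, each type induces a forest, so $\sum_i f_i\leq2(n-k)$. The second bound follows by summing
\[
\frac{f_i}{f_i+1}\leq\frac{f_i+2}{6},
\]
which is equivalent to $(f_i-1)(f_i-2)\geq0$ and hence holds for all integers $f_i\geq0$. On a line with one empty node, at most four agents have fewer than two neighbors. These have $u_i\leq f_i/3+1/6$, and the others have $u_i=f_i/3$. Summing gives the third bound.
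\end{proof}

\section{One-type Games}\label{sec:one}
Here $k=1$, so $u_i=d_i/(d_i+1)$. Section~\ref{sec:multi} does not depend on this section. We begin with the price of anarchy, for which Lemma~\ref{lem:opt} leaves little to do.

\begin{theorem}\label{thm:one}
With one type, the price of anarchy is at most $2-\frac2n$ on arbitrary graphs and at most $\frac43-\frac{2}{3n}$ on trees. For even $n$ both bounds are attained, the second one on a line.
\end{theorem}

\begin{proof}
If an agent has no neighbors, then by connectivity some other agent is exposed. By \eqref{eq:exposed}, this cannot happen at equilibrium. Thus every equilibrium has welfare at least $n/2$, and Lemma~\ref{lem:opt} gives the upper bounds.

For even $n$, fill a line with $n/2$ copies of the pattern ``agent, agent, empty, empty''. All utilities are $1/2$ and no empty node has two neighbors, so this is an equilibrium. Placing the agents consecutively gives welfare $(2n-1)/3$. If an empty clique of size $n$ is attached to the last node, the equilibrium survives and the optimum becomes $n-1$.
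\end{proof}

For the price of stability, we count at most two neighbors of each agent. This approximates the welfare within a factor of $3/2$.

\begin{theorem}\label{thm:pos-upper}
Every game with one type has an equilibrium of welfare at least $\frac23\opt$. Hence its price of stability is at most $3/2$.
\end{theorem}

\begin{proof}
Define
\[
\Psi(\vv)=\min\Big\{2n-2,\ \sum_i\min\{d_i,2\}\Big\}.
\]
We have $\frac13\min\{d_i,2\}\leq u_i\leq\frac12\min\{d_i,2\}$ and $\SW\leq n-1$, so $\Psi/3\leq\SW\leq\Psi/2$. Therefore every maximizer of $\Psi$ has welfare at least $\frac23\opt$. Among the maximizers, let $\vv$ have the largest number of adjacent pairs of agents. We claim that $\vv$ is an equilibrium.

Otherwise, among the agents with an improving jump, choose one with the fewest neighbors, say $d$. No agent has fewer than $d$ neighbors: the target node has at least $d+1$, so such an agent could also improve by jumping there. Now perform the jump. Only the $d$ former neighbors of the jumping agent can lose a neighbor, and each loses at most one. Thus the sum in the definition of $\Psi$ behaves as follows.
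\begin{itemize}
\item If $d\leq1$, it gains at least $1$ from the jumping agent and loses at most $1$ from the others.
\item If $d=2$, it falls from $2n$ to no less than $2n-2$.
\item If $d\geq3$, it remains $2n$.
\end{itemize}
So $\Psi$ does not decrease, while the number of adjacent pairs increases. This contradicts the choice of $\vv$.
\end{proof}

The lower bound uses the construction of \citet[Theorem~5]{kkv}, without its clique and with a slightly different tail.

\begin{theorem}\label{thm:pos-lower}
For every $\varepsilon>0$, some game with one type has price of stability at least $15/14-\varepsilon$.
\end{theorem}

\begin{proof}
For large $n$, take a complete bipartite graph with sides $H$ and $Z$ of sizes $4$ and $n-4$. Add a tail of nodes $p_1,\dots,p_{n-7}$, in which $p_s$ and $p_t$ are adjacent when $1\leq|s-t|\leq3$, and join $p_1$ to one node of $Z$. If the tail is full, then $n-13$ of its agents have six neighbors, so $\opt\geq\frac67(n-13)$.

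Suppose that an assignment uses the tail. Then $H\cup Z$ contains an empty node and at least seven agents. Either $H$ is full and $Z$ has an empty node, or $H$ has an empty node and $Z$ has at least four agents. In both cases, some empty node has at least four neighbors in $H\cup Z$. The agent on the last occupied node of the tail has at most three neighbors, and gains by jumping there. Hence every equilibrium (one exists by Theorem~\ref{thm:pos-upper}) fills $H\cup Z$ and has welfare at most $4+\frac45(n-4)$. The ratio of the two bounds tends to $15/14$.
\end{proof}

\section{Multi-type Games}\label{sec:multi}
From now on, $k\geq2$.

\subsection{Arbitrary Graphs}\label{sec:general}
Fix an equilibrium and an empty node with $x\geq1$ neighbors, $x_\ell$ of them of type $\ell$. Define the {\em share} of type $\ell$ to be $\frac{x_\ell}{2x}$. The shares sum to $1/2$.

\begin{lemma}\label{lem:share}
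In each type, all agents but at most one have utility at least the share of the type.
\end{lemma}

\begin{proof}
The first bound in \eqref{eq:jump} is at least $\frac{x_\ell}{2x}$, since $x+1\leq2x$. So is the second if $x_\ell\geq2$. If $x_\ell\leq1$, the second bound concerns at most one agent.
\end{proof}

This is all we need for the main result (Theorems~7 and~8 of \citealp{kkv}).

\begin{theorem}\label{thm:general}
Let $k\geq2$ and $n\geq2k$. Games with $n$ agents, $k$ types and at least two agents of each type have price of anarchy exactly $\frac{2n(n-k)}{n+2}$. Over all balanced games with $k$ types and at least two agents of each type, the price of anarchy is exactly $2k$.
\end{theorem}

\begin{proof}
Let $\vv$ be an equilibrium. From each type, pick one agent who earns at least its share. Their utilities sum to at least $1/2$, so one of them is adjacent to a friend. This friend is positive and was not picked. Hence
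\begin{equation}\label{eq:general}
\SW(\vv)\geq\frac12+\frac1n.
\end{equation}
In a balanced game, $m-1$ agents of each type earn at least its share, so
\begin{equation}\label{eq:balanced}
\SW(\vv)\geq\frac{m-1}{2}=\frac{n-k}{2k}.
\end{equation}
Since $\opt\leq n-k$, both upper bounds follow.

For the lower bounds, call one type red. Take a star whose center $c$ holds a red agent and whose leaves hold all the non-red agents, and place the other red agents as follows.
\begin{itemize}
\item[(A)] There are two red agents. The second one occupies an additional leaf of the star. The welfare is $\frac12+\frac1n$.
\item[(B)] Every type has four agents. The other three red agents occupy a path on three new nodes, whose middle node is joined to one leaf of the star. These three have utility $1/2$ each and everyone else has $0$, so the welfare is $\frac32$.
\end{itemize}
Finally, for each type $\ell$, attach an empty clique of size $n_\ell$ to $c$ by a single edge. Filling the cliques gives $\opt=n-k$. In (A) and (B), only the agent on $c$ is exposed. A jump therefore gives at most $1/2$ to her friends, who already have $1/2$, and gives $0$ to everyone else. So both assignments are equilibria, and their ratios are $\frac{2n(n-k)}{n+2}$ and $\frac{3k}{3/2}=2k$.
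\end{proof}

The original proof of \eqref{eq:general} asserts that the two agents of a type of size two cannot both be adjacent to the same empty node at equilibrium. This can fail when the topology has triangles, for example on a complete graph. The argument above does not need this assertion.

Inequality \eqref{eq:jump} also shortens the analysis of the construction in \citet[Theorem~9]{kkv}, as there is no need to argue separately for each position of the empty node.

\begin{theorem}\label{thm:pos-two}
For every $\varepsilon>0$, some balanced game with two types has an equilibrium and has price of stability at least $4/3-\varepsilon$.
\end{theorem}

\begin{proof}
Let $\alpha=2a+1\geq5$ tend to infinity, and take $m=\alpha^2$ red and $m$ blue agents. The topology consists of a clique $C$ of size $m-2a$ and independent sets $I$ and $J$ of sizes $\alpha$ and $m$, with all edges between $I$ and $C\cup J$. Exactly one node is empty. Filling $C$ with red agents, filling $I$ with blue agents, and placing the rest in $J$ gives utility $1-o(1)$ to the agents in $C$ and to the blue agents in $J$. Hence $\opt\geq(2-o(1))m$.

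To obtain an equilibrium, fill $C$ with red agents, put $a$ red and $a+1$ blue agents in $I$, and place the rest in $J$, which contains the empty node. A jump changes nothing for an agent in $J$. It gives any other agent at most $\frac a\alpha=\frac12-\frac{1}{2\alpha}$. The agents in $C$ already have $\frac{m-\alpha}{m+1}\geq\frac12$, and those in $I$ have at least $\frac{m-a-1}{2(m-a)}\geq\frac12-\frac{1}{2\alpha}$.

Now take any equilibrium. The empty node has $x\geq\alpha$ neighbors, and both bounds in \eqref{eq:jump} are at least $(x_\ell-1)/x$. So the utilities of any red agent and any blue agent sum to at least $1-2/\alpha$. By symmetry, assume that at least half of the agents in $I$ are red. Then $I$ contains at least two red agents, so one of the at least $m-1$ agents in $J$ is blue. A red agent in $I$ has utility at most $\frac{m}{2m-\alpha}=\frac12+o(1)$, so this blue agent has utility at least $\frac12-o(1)$. Consequently, neither color makes up more than a $\frac12+o(1)$ fraction of the agents in $I$, and every agent in $J$ has utility at most $\frac12+o(1)$. As $|C\cup I|=m+1$, the welfare is at most $(\frac32+o(1))m$.
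\end{proof}

\subsection{Line Graphs}\label{sec:line}
For balanced games on a line, we prove the following.

\begin{theorem}\label{thm:line}
Balanced games on a line with at least two agents of each type have price of anarchy exactly $20/9$ if $k=2$, and exactly $k+1/2$ if $k\geq3$.
\end{theorem}

We use two lemmas. In construction (B), the only neighbor of an empty node has utility $0$. The first lemma, which we also use for trees, shows that this requires both a branching node and a type with at least four agents.

\begin{lemma}\label{lem:single}
Suppose that, at equilibrium, agent $j$ is the only neighbor of some empty node. If the topology is a line, or if the type of $j$ has at most three agents, then $j$ is positive.
\end{lemma}

\begin{proof}
Suppose that $u_j=0$. Then no friend of $j$ is adjacent to $j$, and by \eqref{eq:exposed} none is exposed. By connectivity, some friend $i$ of $j$ is adjacent to an enemy. Since $u_i\geq1/2$ by \eqref{eq:jump}, agent $i$ is also adjacent to two friends, neither of whom is $j$. So her node has degree at least three and her type has at least four agents.
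\end{proof}

On a line, a positive agent has utility at least $1/3$, so it is enough to count the positive agents.

\begin{lemma}\label{lem:count}
An equilibrium of a balanced game on a line with $k,m\geq2$ has at least $2m-1$ positive agents, unless $m\geq3$ and there is exactly one empty node, which lies between two enemies.
\end{lemma}

\begin{proof}
There are two cases.

\medskip\noindent
\underline{Some empty node has neighbors of exactly one type, say red.}
Then every red agent has utility at least $1/2$. This follows from \eqref{eq:jump}, except for an agent who is the only neighbor of the empty node; she is positive by Lemma~\ref{lem:single} and has just one neighbor, so her utility is $1/2$. On a line, it follows that no red agent is adjacent to an enemy. By connectivity, some non-red agent is exposed. Her $m-1$ friends are positive by \eqref{eq:exposed}, and so are the $m$ red agents.

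\medskip\noindent
\underline{There is no such node.}
A maximal run of two or more empty nodes would contain a node with exactly one neighbor. So there is no such run, and every empty node lies between two enemies. Let $i$ and $j$ be the neighbors of one empty node. Their $2m-2$ friends are positive by \eqref{eq:exposed}, and we need one more positive agent. If $m=2$, then the friend of $i$ is adjacent to $i$, so $i$ is positive. If there is a second empty node, then there is a third exposed agent, whose friends are positive. These friends include $i$, or $j$, or an agent of a third type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $\vv$ be an equilibrium. By Lemma~\ref{lem:opt}, $\opt\leq k(2m-1)/3$, so $\opt/\SW(\vv)\leq k$ if at least $2m-1$ agents are positive. Otherwise, we are in the exceptional case of Lemma~\ref{lem:count}. The $2m-2$ friends of the two exposed agents are positive, and the last bound of Lemma~\ref{lem:opt} gives
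\[
\frac{\opt}{\SW(\vv)}\leq\frac{2k(m-1)+2}{2m-2}=k+\frac{1}{m-1}\leq k+\frac12.
\]
If $k=2$, these $2m-2$ agents occupy all nodes except three consecutive ones. One of them is therefore at an end of the line, and has utility $1/2$ instead of $1/3$. The bound improves to $\frac{4m-2}{2m-3/2}=2+\frac{2}{4m-3}\leq\frac{20}{9}$.

For the lower bounds, let $m=3$ and take a line with $3k+1$ nodes. Placing the types in consecutive blocks, with the empty node between two blocks, gives welfare $(4k+2)/3$. Write $R$ and $B$ for red and blue agents, $\circ$ for the empty node, and $W$ for a sequence of one agent from each of the other $k-2$ types. Consider the assignments
\[
R\circ B\,R\,R\,B\,B\quad(k=2),
\qquad\qquad
W\,B\,B\,R\circ B\,W\,R\,R\,W\quad(k\geq3).
\]
The four agents in the pairs $RR$ and $BB$ have utility at least $1/3$ and would get $1/3$ by jumping. Every other agent has utility $0$ and would get $0$. Both assignments are thus equilibria. Their welfare is $3/2$ and $4/3$, respectively, which gives the ratios $20/9$ and $k+1/2$.
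\end{proof}

The first of these assignments contradicts the upper bound of $2$ in \citet[Lemma~11]{kkv}. The proof there takes the agents at both ends of the line to be positive, which can fail when one of them is adjacent to the empty node.

\subsection{Tree Graphs}\label{sec:tree}
For trees, only types of size three need an estimate beyond \eqref{eq:general} and \eqref{eq:balanced}.

\begin{theorem}\label{thm:tree}
Balanced games on a tree with at least two agents of each type have price of anarchy exactly $\frac{14k}{9}$ if $k\in\{2,3\}$, and exactly $\frac{2k^2}{k+1}$ if $k\geq4$.
\end{theorem}

\begin{proof}
The claimed value is $\max\{\frac{14k}{9},\frac{2k^2}{k+1}\}$. Let $\vv$ be an equilibrium, and recall that $\opt\leq k(2m-1)/3$. If $m=2$, then \eqref{eq:general} bounds $\opt/\SW(\vv)$ by $\frac{2k^2}{k+1}$. If $m\geq4$, then \eqref{eq:balanced} bounds it by $\frac{2k(2m-1)}{3(m-1)}\leq\frac{14k}{9}$.

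If $m=3$, take an empty node with $x\geq1$ neighbors. If $x=1$, its neighbor is positive by Lemma~\ref{lem:single}, and her two friends have utility at least $1/2$. If $x\geq2$, summing \eqref{eq:jump} gives
\[
\SW(\vv)\geq\sum_{\ell}\frac{(3-x_\ell)x_\ell+x_\ell(x_\ell-1)}{x+1}=\frac{2x}{x+1}\geq\frac43.
\]
Either way $\SW(\vv)\geq1+\frac{1}{3k}$, so $\opt/\SW(\vv)\leq\frac{5k^2}{3k+1}$. This is at most $\frac{14k}{9}$ for $k\leq4$, and at most $\frac{2k^2}{k+1}$ for $k\geq3$.

For the lower bounds, take constructions (A) with $m=2$ and (B) with $m=4$, and attach paths instead of cliques. The topologies are then trees, the assignments remain equilibria, and filling the paths gives welfare $k(2m-1)/3$. The resulting ratios are $\frac{2k^2}{k+1}$ and $\frac{14k}{9}$.
\end{proof}

\section{Conclusion and Possible Extensions}\label{sec:future}
With at least two types and at least two agents of each type, the tight upper bounds on the price of anarchy for arbitrary graphs follow from the shares defined by one empty node. The argument for \eqref{eq:balanced} does not need equal sizes: if every type has at least $s\geq2$ agents, then every equilibrium has welfare at least $(s-1)/2$, and the price of anarchy is at most $2(n-k)/(s-1)$.

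We have not narrowed the gap between $15/14$ and $3/2$ for the price of stability with one type. One could try counting up to three neighbors in the proof of Theorem~\ref{thm:pos-upper}. However, an agent who moves from two neighbors to three may then add one to the sum while her former neighbors lose two, so a further idea would be needed. For $k\geq2$, our upper bounds apply to any equilibrium that exists, and they do not address the question of \citet{kkv} of whether one always does.

\begin{thebibliography}{9}

\bibitem[Chauhan et~al.(2018)]{chauhan}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
\newblock Schelling segregation with strategic agents.
\newblock In {\em Proceedings of SAGT}, 2018. arXiv:1806.08713.

\bibitem[Deligkas et~al.(2026)]{deligkas}
A.~Deligkas, E.~Eiben, \v{S}.~Schierreich, and A.~A. Voudouris.
\newblock Network allocation games with anonymous preferences.
\newblock arXiv:2607.23248, 2026.

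\bibitem[Elkind et~al.(2019)]{elkind}
E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris.
\newblock Schelling games on graphs.
\newblock arXiv:1902.07937, 2019.

\bibitem[Friedrich et~al.(2023)]{friedrich}
T.~Friedrich, P.~Lenzner, L.~Molitor, and L.~Seifert.
\newblock Single-peaked jump Schelling games.
\newblock arXiv:2302.12107, 2023.

\bibitem[Kanellopoulos et~al.(2020)]{kkv}
P.~Kanellopoulos, M.~Kyropoulou, and A.~A. Voudouris.
\newblock Modified Schelling games.
\newblock arXiv:2005.12149, 2020. Journal version: {\em Theoretical Computer Science}, 880:1--19, 2021.

\bibitem[Schelling(1969)]{schelling1969}
T.~C. Schelling.
\newblock Models of segregation.
\newblock {\em American Economic Review}, 59(2):488--493, 1969.

\bibitem[Schelling(1971)]{schelling1971}
T.~C. Schelling.
\newblock Dynamic models of segregation.
\newblock {\em Journal of Mathematical Sociology}, 1(2):143--186, 1971.

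\end{thebibliography}

\end{document}
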